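# An integrality theorem for the transportation problem with exclusionary side constraints

Claude

*Autonomous unpublished manuscript*

#### Abstract

In the Transportation Problem with Exclusionary Side Constraints (TPESC), each demand node lists pairs of supply nodes that may not both ship to it. Call a fractional transportation plan *light* if, for every pair listed at a demand node, the supply nodes paired there with either of its members send that node at most one unit in total. We prove that, for integral supplies and demands, every light plan is a convex combination of integral plans that meet all supplies and demands exactly and respect all exclusions. A light plan can therefore be rounded at no extra cost. This theorem contains both the Birkhoff–von Neumann theorem and the Aharoni–Berger–Ziv theorem on weighted independent transversals. Its constant is best possible: with $1+\varepsilon$ units in place of one, deciding feasibility is NP-complete. The proof is topological and does not give a polynomial-time rounding algorithm.

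Keywords: Transportation problem; Exclusionary side constraints; Integrality; Independent transversals

## 1 Introduction

The ordinary transportation problem owes much of its usefulness to its integrality property. When supplies and demands are integers, every fractional way of shipping the goods is an average of integral ways. Hence a fractional plan can be rounded without raising its cost, whatever the costs are.

In this paper we ask what remains of this property when each demand node comes with a list of pairs of supply nodes that may not both ship to it. This is the transportation problem with exclusionary side constraints (TPESC).

The problem goes back to Cao [7], who used it to assign containers to the rows of a storage yard. Sun [19] developed branch-and-bound algorithms for it. Goossens and Spieksma [10] proved that it is NP-complete with two demand nodes, and that it has no polynomial-time constant-factor approximation unless P = NP. Vancroonenburg et al. [21] and Ficker et al. [8] obtained hardness and approximation results for exclusions with a special structure.

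We leave the structure of the exclusions arbitrary. We give a system of linear inequalities, one for each excluded pair, within which the integrality property survives in full.

### 1.1 Problem statement

An instance consists of supply nodes $i\in S$ with supplies $s_i$, demand nodes $j\in D$ with demands $d_j$, and unit costs $c_{ij}$. Throughout, supplies and demands are nonnegative integers with equal totals. Each $j\in D$ has an *exclusionary set* $F_j$ of unordered pairs of distinct supply nodes. We write $N_j(a)=\{i : \{a,i\}\in F_j\}$.

A *plan* is a nonnegative real matrix $x=(x_{ij})$ with row sums $s_i$ and column sums $d_j$. It is *feasible* if $x_{aj}x_{bj}=0$ whenever $\{a,b\}\in F_j$. TPESC asks for a feasible plan of minimum cost.

We call a plan *light* if

$$
\sum_{i\in N_j(a)\cup N_j(b)} x_{ij}\le 1\qquad\text{for all } j\in D \text{ and } \{a,b\}\in F_j. \tag{1}
$$

The sum includes $x_{aj}$ and $x_{bj}$. A light plan may violate every exclusion, and a feasible plan need not be light. The right-hand side is one unit of flow, so (1) concerns plans that spread the conflicting shipments thinly. The typical case is that of unit supplies, such as individual containers.

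### 1.2 Our results

We prove that every light plan is a convex combination of feasible integral plans (Section 2). Thus, if the linear program obtained by adding (1) to the transportation problem has a solution, then TPESC is feasible and its optimum is at most the value of that program. Section 3 gives consequences for exclusionary sets of bounded degree. Section 4 shows that the constant in (1) cannot be increased. We leave open whether the rounding can be done in polynomial time.

Two special cases were known. Without exclusions, the theorem is the classical integrality property, which includes the Birkhoff–von Neumann theorem [5]. The same network flow argument works when each $F_j$ is a disjoint union of cliques; see Budish et al. [6].

The second special case is the closest earlier result. It is due to Aharoni, Berger and Ziv [1], and strengthens a theorem of Haxell [14]. Suppose that the vertices of a graph are partitioned into blocks and carry nonnegative weights $x_v$, with weight 1 on each block and weight at most $1/2$ on each neighborhood. Then $x$ is a convex combination of independent sets that meet every block exactly once, called *independent transversals*. Graf et al. [12] give algorithmic versions with a slightly smaller constant.

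This is an instance of TPESC with a single exclusionary set. Each vertex $v$ is a unit supply node. It sends $x_v$ to a demand node whose exclusionary set is the edge set of the graph, and $1-x_v$ to a demand node for its block. Our theorem allows any number of demand nodes with exclusions, all competing for the same supplies and all served exactly. Condition (1) is also weaker than the bound of $1/2$ on neighborhoods.

The bare existence of a feasible plan under (1) can be deduced from the topological Hall theorem of Aharoni and Haxell [2] and a connectivity bound of Meshulam [17]. We do not claim that part as new. Our contribution is that all costs, or equivalently all marginals, can be preserved together with the demands.

## 2 TPESC with a light plan

One situation in which a plan has to be written as a lottery is the assignment of reviewers to papers. To discourage manipulation, one first fixes small probabilities $x_{ij}$ that reviewer $i$ receives paper $j$, and then draws an assignment with these probabilities. Certain pairs of reviewers should never share a paper. Jecmen et al. [15] show that constraints on pairs make this problem NP-hard in general, and solve the case where the pairs come from disjoint groups. The following theorem shows that the lottery exists for arbitrary pairs whenever (1) holds.

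**Theorem 2.1** *For integral supplies and demands, every light plan $x$ is a convex combination of feasible integral plans $z$ with $\lfloor x_{ij}\rfloor\le z_{ij}\le\lceil x_{ij}\rceil$ for all $i,j$.*

The idea is to attach a subsidy to each item. A demand node is content with a set of items if the set has the right size, contains no excluded pair, and costs no more than the node's fractional share, net of subsidies. If all demand nodes can be made content with disjoint sets, the subsidies cancel and we have rounded at no cost. As in Gale's approach to equilibrium prices [9], an argument of Sperner type produces the subsidies.

For this to work, each demand node must make its choices coherently as the subsidies vary. We construct such choices in Lemmas 2.3–2.6 and combine them in Lemma 2.7. The construction decomposes costs in the manner of the local ratio method [4]. The idea of charging a vertex for the cheap vertices that it blocks comes from [1].

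**Chains.** For a vector $w$ and a set $U$, write $w(U)=\sum_{e\in U}w_e$. A *$k$-chain* is a formal sum modulo 2 of $k$-element sets, called its *terms*. The empty set is a nonzero $0$-chain. The boundary operator is the linear map with

$$
\partial\sigma=\sum_{e\in\sigma}(\sigma\setminus\{e\}).
$$

It satisfies $\partial\partial=0$. A chain $z$ is *closed* if $\partial z=0$. For disjoint sets we write $\rho\tau$ for the union, and extend this product bilinearly. Then $\partial(\rho\tau)=(\partial\rho)\tau+\rho\,\partial\tau$.

A *chain of a graph* is a chain whose terms are independent sets. A *chain map* is a linear map that preserves sizes, commutes with $\partial$, and sends $\emptyset$ to $\emptyset$. A function $a$ between ground sets induces a chain map $a_\#$, which sends $\sigma$ to $a(\sigma)$ if $a$ is injective on $\sigma$, and to $0$ otherwise.

The first lemma is a weighted form of Meshulam's bound [17]. We include its proof.

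**Lemma 2.2** *Let $H$ be a graph with nonnegative vertex weights $\omega$. Suppose that every subgraph $H'$ with at least one edge has an edge $ab$ with $\omega(N_{H'}(a)\cup N_{H'}(b))\le1$. If $0\le k<\omega(V(H))$, then every closed $k$-chain $z$ of $H$ is the boundary of a $(k+1)$-chain of $H$.*

**Proof.** We use induction on the number of edges. If there are none, choose a vertex $o$. Put $\kappa(\sigma)=\sigma\cup\{o\}$ if $o\notin\sigma$, and $\kappa(\sigma)=0$ otherwise. Then $\partial\kappa+\kappa\partial=\mathrm{id}$, so $z=\partial\kappa z$.

Otherwise, take an edge $ab$ given by the hypothesis for $H'=H$. By induction, $z=\partial y$ for a chain $y$ of $H-ab$. If $k=0$, then $y$ is a chain of $H$.

If $k\ge1$, write $y=y_0+ab\,u$. Here no term of $y_0$ contains both $a$ and $b$, and $u$ is a $(k-1)$-chain of $H''=H-(N(a)\cup N(b))$. No term of $z$ contains both $a$ and $b$, so $\partial u=0$. Since $k-1<\omega(V(H''))$, induction gives $u=\partial u'$ for a chain $u'$ of $H''$. Now

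$$
y+\partial(ab\,u')=y_0+(a+b)u'
$$

is a chain of $H$ with boundary $z$. $\square$

**A single demand node.** In Lemmas 2.3–2.6 we fix a graph $G$ whose vertex set $E$ represents the arcs entering one demand node. We also fix $x\in\mathbb R^E_{\ge0}$ satisfying the strict form of (1):

$$
x(N(a)\cup N(b))<1\qquad\text{for every edge } ab \text{ of } G. \tag{2}
$$

The letter $T$ always denotes a nonempty proper subset of $E$. For $e\in T$, put

$$
\beta_T(e)=x(N(e)\setminus T),\qquad \omega_T(e)=\frac{x_e}{1-\beta_T(e)}.
$$

By (2), $\beta_T(e)<1$. Define a cost vector $q_T$ on $E$ by

$$
q_T(u)=\begin{cases}0&\text{if }u\in T,\\ 1-\omega_T(N(u)\cap T)&\text{if }u\notin T.\end{cases}
$$

**Lemma 2.3** *The following hold for every $T$.*

*(a) $0<q_T(u)\le1$ for all $u\notin T$.*

*(b) $q_T\cdot x=x(E)-\omega_T(T)$.*

*(c) If $U\subseteq T$ and $k<\omega_T(U)$, then every closed $k$-chain of $G[U]$ is the boundary of a chain of $G[U]$.*

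**Proof.** We drop the subscript $T$.

(a) Let $Y=N(u)\cap T$. For $e\in Y$, inequality (2) for the edge $ue$ gives $x(Y)+\beta(e)<1$. If $x(Y)>0$, it follows that $\omega(Y)<\sum_{e\in Y}x_e/x(Y)=1$. If $x(Y)=0$, then $\omega(Y)=0$.

(b) Changing the order of summation gives

$$
x(E)-q\cdot x=x(T)+\sum_{u\notin T}x_u\,\omega(N(u)\cap T)=\sum_{e\in T}\bigl(x_e+\omega(e)\beta(e)\bigr)=\omega(T).
$$

(c) We verify the hypothesis of Lemma 2.2. Let $H'$ be a subgraph of $G[U]$ with an edge. Among its non-isolated vertices choose $a$ with $\beta(a)$ maximum, and let $b$ be a neighbor of $a$ in $H'$. The set $Y=N_{H'}(a)\cup N_{H'}(b)$ lies in $T$, so (2) gives $x(Y)+\beta(a)<1$. Each $e\in Y$ is non-isolated in $H'$, so $\beta(e)\le\beta(a)$. Hence $\omega(Y)\le x(Y)/(1-\beta(a))<1$. $\square$

Call a set $\sigma\subseteq E$ *$T$-cheap* if

$$
q_T(\sigma)\le\max\{0,\ |\sigma|-\omega_T(T)\}.
$$

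Every subset of $T$ is $T$-cheap. We need two further properties. The first holds because $q_T$ is nonnegative and vanishes on $T$. The second follows from Lemma 2.3(b) and $q_T\cdot x\ge0$.

- **(C1)** If $\sigma$ is $T$-cheap, $\sigma'\subseteq\sigma\cup T$ and $|\sigma'|\ge|\sigma|$, then $\sigma'$ is $T$-cheap.
- **(C2)** If $\sigma$ is $T$-cheap and $|\sigma|=x(E)$, then $q_T(\sigma)\le q_T\cdot x$.

The next lemma deforms any chain into one with $T$-cheap terms, and brings in only elements of $T$ while doing so.

**Lemma 2.4** *For every $T$ there is a linear map $h_T$ on the chains of $G$ that raises sizes by one and has the following properties for every independent set $\sigma$.*

*(a) Every term of $h_T\sigma$ lies in $\sigma\cup T$, and $h_T\sigma=0$ if $\sigma\subseteq T$.*

*(b) Every term of $\sigma+\partial h_T\sigma+h_T\partial\sigma$ is $T$-cheap.*

**Proof.** For a nonempty independent set $\rho\subseteq E\setminus T$, let $U_\rho$ consist of the elements of $T$ with no neighbor in $\rho$. We define a linear map $g_\rho$ on the chains of $G[U_\rho]$, raising sizes by one, such that

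$$
\tau+\partial g_\rho\tau+g_\rho\partial\tau=0\qquad\text{whenever }|\tau|<\omega_T(U_\rho). \tag{3}
$$

We proceed by induction on $|\tau|$. If $|\tau|<\omega_T(U_\rho)$, then $\tau+g_\rho\partial\tau$ is closed, by (3) for smaller sets. Lemma 2.3(c) supplies a chain $g_\rho\tau$ with this boundary. For all larger $\tau$, put $g_\rho\tau=0$.

Write an independent set as $\sigma=\rho\tau$, with $\rho=\sigma\setminus T$ and $\tau=\sigma\cap T$. Put $g\sigma=\rho\,(g_\rho\tau)$ if $\rho\neq\emptyset$, and $g\sigma=0$ otherwise. Let $f=\mathrm{id}+\partial g+g\partial$. This map commutes with $\partial$. The terms of $f\sigma$ have size $|\sigma|$ and lie in $\sigma\cup T$. By (C1), they are all $T$-cheap if $\sigma$ is.

Suppose that $\sigma$ is not $T$-cheap. Then $\rho\ne\emptyset$ and $q_T(\sigma)>|\rho|+|\tau|-\omega_T(T)$. This gives

$$
|\tau|<\omega_T(T)-\sum_{u\in\rho}\omega_T(N(u)\cap T)\le\omega_T(U_\rho).
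$$

By (3) and the product rule,

$$
f\sigma=(\partial\rho)(g_\rho\tau)+g\bigl((\partial\rho)\tau\bigr).
$$

So every term of $f\sigma$ has fewer elements outside $T$ than $\sigma$ has.

It follows that, for $r=|E|$ and any independent $\sigma$, all terms of $f^r\sigma$ are $T$-cheap. Set $h_T=g\,(\mathrm{id}+f+\dots+f^{r-1})$. Then (a) holds, and

$$
\partial h_T+h_T\partial=(\mathrm{id}+f)(\mathrm{id}+f+\dots+f^{r-1})=\mathrm{id}+f^r,
$$

which gives (b). $\square$

We now express an arbitrary cost vector in terms of the vectors $q_T$. A family of sets is *nested* if it is totally ordered by inclusion.

**Lemma 2.5** *Every $c\in\mathbb R^E$ has a unique representation*

$$
c=\gamma\mathbf 1+\sum_T\lambda_T(c)\,q_T
$$

*in which $\gamma\in\mathbb R$, all $\lambda_T(c)\ge0$, and the family $\mathcal F(c)=\{T:\lambda_T(c)>0\}$ is nested. The functions $\lambda_T$ are continuous. Moreover, if $e\in T\in\mathcal F(c)$ and $a\notin T$ is an isolated vertex of $G$, then $c_e\le c_a$.*

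**Proof.** By Lemma 2.3(a), $q_T$ is nonnegative and its zero set is exactly $T$. In any representation, therefore, $\gamma=\min_e c_e$, and the family is empty exactly when $c$ is constant. If $c$ is not constant, the smallest member of the family must be $T_1=\{e:c_e=\gamma\}$. Subtracting its contribution leaves a vector with minimum $\gamma$, attained on a strictly larger set. This forces

$$
\lambda_{T_1}(c)=\min_{u\notin T_1}\frac{c_u-\gamma}{q_{T_1}(u)}.
$$

Conversely, subtracting this multiple of $q_{T_1}$ keeps the minimum and enlarges the set where it is attained. Existence and uniqueness follow by induction on $|E\setminus T_1|$.

On a bounded set of vectors $c$, the coefficients are bounded, again by Lemma 2.3(a). A limit of representations is a representation, because its family is eventually contained in the approximating families. Uniqueness thus implies continuity.

For the last claim, let $T'\in\mathcal F(c)$. If $T'\supseteq T$, then $q_{T'}(e)=0$. Otherwise $T'\subset T$, and $q_{T'}(a)=1$. In both cases $q_{T'}(e)\le q_{T'}(a)$, and summing gives $c_e\le c_a$. $\square$

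We can now construct the coherent choices. We regard a triangulation $K$ as the family of vertex sets of its simplices, including $\emptyset$.

**Lemma 2.6** *Suppose that $G$ has an isolated vertex. Let $c^p\in\mathbb R^E$ depend continuously on a point $p$ of a simplex $P$, and let $\varepsilon>0$. For every sufficiently fine triangulation $K$ of $P$, there is a chain map $\varphi$ from the chains of $K$ to the chains of $G$ with the following properties. For all $A\in K$, all $p\in A$ and all terms $\sigma$ of $\varphi(A)$:*

*(a) $c^p_e\le c^p_a+\varepsilon$ for every $e\in\sigma$ and every isolated vertex $a$;*

*(b) if $|\sigma|=x(E)$, then $c^p(\sigma)\le c^p\cdot x+\varepsilon$.*

**Proof.** For each vertex $p$ of $K$, let $a(p)$ be an isolated vertex of $G$ of least cost under $c^p$. We start with $\varphi=a_\#$. For each $T$, let

$$
K_T=\{A\in K:\ T\in\mathcal F(c^p)\text{ for all }p\in A\}.
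$$

This family is closed under taking subsets.

We perform one round for each $T$, in order of nonincreasing size. In round $T$, define a linear map $\theta$ by

$$
\theta(B)=\begin{cases}h_T\varphi(B)&\text{if }B\in K_T,\\0&\text{otherwise,}\end{cases}
$$

and replace $\varphi$ by $\varphi+\partial\theta+\theta\partial$. Since $\theta(\emptyset)=0$, the result is again a chain map. By Lemma 2.4(a), the update has the following property.

- **(U)** Each term added to $\varphi(A)$ in round $T$ has size $|A|$ and lies in $\sigma\cup T$, where $\sigma$ is a term of the old $\varphi(B)$ for some $B\subseteq A$ with $\theta(B)\ne0$. Such a $B$ is nonempty and belongs to $K_T$.

*Claim 1. From the end of round $T$ onwards, all terms of $\varphi(A)$ are $T$-cheap for every $A\in K_T$.*

For $A\in K_T$, round $T$ replaces $\varphi(A)$ by $(\mathrm{id}+\partial h_T+h_T\partial)\varphi(A)$. Its terms are $T$-cheap by Lemma 2.4(b).

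Consider a term added to $\varphi(A)$ in a later round $T'$, with $B$ and $\sigma$ as in (U). For $p\in B$, both $T$ and $T'$ belong to the nested family $\mathcal F(c^p)$. The order of the rounds gives $T'\subseteq T$. Since $B\in K_T$, the set $\sigma$ is $T$-cheap by induction. The added term is then $T$-cheap by (C1). This proves the claim.

*Claim 2. At all times, every term of $\varphi(A)$ lies in*

$$
W(A)=\{e\in E:\ c^p_e\le c^p_{a(p)}\text{ for some }p\in A\}.
$$

This holds initially, and $W(B)\subseteq W(A)$ for $B\subseteq A$. By (U), it suffices to show that $\theta(B)\ne0$ in round $T$ implies $T\subseteq W(B)$.

Let $B\in K_T$. If $a(p)\notin T$ for some $p\in B$, then $T\subseteq W(B)$ by the last statement of Lemma 2.5.

Suppose instead that $a(p)\in T$ for all $p\in B$. We show by induction that $\theta$ vanishes on all subsets of $B$ in every round $T'$ up to and including round $T$. At the start of such a round, $\varphi$ still equals $a_\#$ on the subsets of $B$. If a nonempty $B'\subseteq B$ belongs to $K_{T'}$, then nestedness and the order of the rounds give $T\subseteq T'$. So $\varphi(B')$ is zero or a subset of $T'$, and $\theta(B')=0$ by Lemma 2.4(a). In particular, $\theta(B)=0$ in round $T$. This proves the claim.

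Let $\varphi$ be the final map. Property (a) follows from Claim 2 and uniform continuity, once $K$ is fine enough. For (b), let $|\sigma|=x(E)$. By Lemma 2.5,

$$
c^p(\sigma)-c^p\cdot x=\sum_T\lambda_T(c^p)\bigl(q_T(\sigma)-q_T\cdot x\bigr).
$$

If $A\in K_T$, the summand for $T$ is nonpositive, by Claim 1 and (C2). If $A\notin K_T$, then $\lambda_T(c^{p'})=0$ for some $p'\in A$. For fine enough $K$, uniform continuity then gives $\lambda_T(c^p)\le\varepsilon/(|E|2^{|E|})$. Since $q_T(\sigma)-q_T\cdot x\le|E|$, the whole sum is at most $\varepsilon$. $\square$

**All demand nodes together.** We use an auxiliary setting with unit supplies and parallel arcs. There is a set $V$ of $n\ge1$ *items*, and there are *bins* $1,\dots,m$ with positive integral demands $b_1,\dots,b_m$ summing to $n$. Bin $j$ has its own set $E_j$ of arcs and a graph $G_j$ on $E_j$. Each arc $e$ comes from an item $v(e)$.

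An *assignment* is a set of arcs that contains exactly one arc from each item and meets each $E_j$ in an independent set of size $b_j$.

**Lemma 2.7** *Let $x$ be a nonnegative weighting of the arcs, with total 1 at each item and total $b_j$ on each $E_j$, that satisfies (2) in every $G_j$. Suppose that, for every item and every bin $j$, some arc from that item is an isolated vertex of $G_j$. Then $x$ is a convex combination of incidence vectors of assignments.*

**Proof.** There are finitely many assignments. By the separation theorem, it suffices to find, for every real cost vector $c$ and every $\varepsilon>0$, an assignment $M$ with $c(M)\le c\cdot x+3n\varepsilon$.

Choose $L>n(\max c-\min c+\varepsilon)$, and put

$$
P=\Bigl\{p\in\mathbb R^V_{\ge0}:\sum_{w\in V} p_w=1\Bigr\},\qquad c^p_e=c_e-Lp_{v(e)}.
$$

Take a triangulation $K$ of $P$ so fine that Lemma 2.6 gives a chain map $\varphi_j$ for every bin $j$. We also require $|c^p_e-c^{p'}_e|\le\varepsilon$ whenever $p$ and $p'$ lie in a common simplex.

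Let $e$ belong to a term of $\varphi_j(A)$, and let $p\in A$. Some item $w$ has $p_w\ge1/n$. Applying Lemma 2.6(a) to an isolated arc from $w$, and using the choice of $L$, we obtain

$$
p_{v(e)}>0. \tag{4}
$$

Next we divide each simplex among the bins. Take $m$ disjoint copies of the vertex set of $K$. Write $(A_1,\dots,A_m)$ for the set that consists of $A_j$ in the $j$th copy, for each $j$. For $A\in K$, let

$$
R(A)=\{(A_1,\dots,A_m):\ A_j\subseteq A\text{ and }|A_j|\le b_j\text{ for all }j\}.
$$

We claim that, if $A\neq\emptyset$ and $k<n$, every closed $k$-chain $z$ of $R(A)$ is the boundary of a chain of $R(A)$. Fix an element $o_j$ in the $j$th copy of $A$. Let $\kappa_j$ add $o_j$ to a set if $o_j$ is absent and $|A_j|<b_j$, and send all other sets to $0$. The map $f_j=\mathrm{id}+\partial\kappa_j+\kappa_j\partial$ preserves the number of elements in each copy and annihilates every set with $|A_j|<b_j$. As $k<\sum_j b_j$, we get $f_1\cdots f_m z=0$. Each $f_j$ changes a closed chain only by a boundary, so the claim follows.

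We can therefore define a chain map $\mu$ such that $\mu(A)$ is a chain of $R(A)$ for every $A\in K$. Put $\mu(\emptyset)=\emptyset$ and proceed by induction on $|A|$. The chain $\mu(\partial A)$ is a closed $(|A|-1)$-chain of $R(A)$, and $|A|\le n$. Let $\mu(A)$ be an $|A|$-chain of $R(A)$ with this boundary.

By the product rule, $(A_1,\dots,A_m)\mapsto\varphi_1(A_1)\cdots\varphi_m(A_m)$ is a chain map. Let $\psi$ be its composition with $\mu$.

We now use the parity argument behind Sperner's lemma. For nonempty $X\subseteq V$, let $[X]$ be the sum of all $A\in K$ of size $|X|$ that lie in the face $\{p\in P: p_w=0\text{ for }w\notin X\}$. Put $[\emptyset]=\emptyset$. Since $K$ triangulates each face,

$$
\partial[X]=\sum_{w\in X}[X\setminus\{w\}].
$$

We show by induction that $v_\#\psi([X])=X$. This is clear for $X=\emptyset$. For nonempty $X$, (4) shows that all terms of $v_\#\psi([X])$ lie in $X$, so this chain is either $X$ or $0$. By induction its boundary is $\partial X\ne0$. Hence it equals $X$.

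Taking $X=V$, we find a simplex $A$ and a term $M$ of $\psi(A)$ with exactly one arc from each item. Write $M=\sigma_1\cup\dots\cup\sigma_m$, where $\sigma_j$ is a term of $\varphi_j(A_j)$ and $(A_1,\dots,A_m)\in R(A)$. The sizes $|\sigma_j|=|A_j|\le b_j$ add up to $n$, so $|\sigma_j|=b_j$ for all $j$. Thus $M$ is an assignment.

Fix $p\in A$. Apply Lemma 2.6(b) at a vertex of $A_j$, and then pass from that vertex to $p$. This gives

$$
c^p(\sigma_j)\le\sum_{e\in E_j}c^p_ex_e+(1+2b_j)\varepsilon.
$$

Summing over $j$ and using $m\le n$, we get $c^p(M)\le c^p\cdot x+3n\varepsilon$. Both $M$ and $x$ ship exactly one unit from each item. Therefore $c^p(M)=c(M)-L$ and $c^p\cdot x=c\cdot x-L$, and the required inequality follows. $\square$

**Proof of Theorem 2.1.** Put $r_{ij}=x_{ij}-\lfloor x_{ij}\rfloor$. The matrix $r$ has integral row and column sums. If $r=0$, then $x$ is itself feasible, because (1) gives $x_{aj}+x_{bj}\le1$ for $\{a,b\}\in F_j$.

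Otherwise, create an item for each pair $(i,j)$ with $r_{ij}>0$, and let $n$ be the number of items. Create a bin for each supply node and for each demand node. Item $(i,j)$ has an arc of weight $r_{ij}$ to bin $j$ and an arc of weight $1-r_{ij}$ to bin $i$. The demand of a bin is the total weight of its arcs, which is an integer. Bins of demand zero are discarded.

In bin $j\in D$, the arcs from items $(a,j)$ and $(b,j)$ are adjacent if $\{a,b\}\in F_j$. There are no other edges. Since $r\le x$, the weights satisfy the weak form of (2).

Now add a *spare* arc from every item to every bin, adjacent to nothing. For $0<\eta<1$, multiply the original weights by $1-\eta$. Give each spare arc the weight $\eta/n$ times the demand of its bin. All hypotheses of Lemma 2.7 hold, so this weighting lies in the convex hull of the assignments.

That convex hull is closed and does not depend on $\eta$. Letting $\eta\to0$, we see that it contains the original weighting, with weight zero on the spare arcs. Hence the original weighting is a convex combination of assignments that use no spare arc.

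For such an assignment, let $u_{ij}=1$ if $(i,j)$ is an item that goes to bin $j$, and $u_{ij}=0$ otherwise. The demands of the bins ensure that $u$ has the same row and column sums as $r$. So $z=\lfloor x\rfloor+u$ is an integral plan between $\lfloor x\rfloor$ and $\lceil x\rceil$, and these plans average to $x$.

Finally, suppose that $z_{aj}>0$ and $z_{bj}>0$ for some $\{a,b\}\in F_j$. Then $x_{aj}$ and $x_{bj}$ are positive, so by (1) both are less than 1. Hence $u_{aj}=u_{bj}=1$, which contradicts independence in bin $j$. Thus $z$ is feasible. $\square$

The light plans are described by polynomially many linear constraints, which gives the following.

**Corollary 2.8** *One can decide in polynomial time whether a light plan exists and, if so, compute the least cost of one. In that case TPESC has a feasible integral plan of at most that cost.*

## 3 TPESC with exclusionary sets of bounded degree

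Consider a storage yard in which each container is incompatible with only a few others, where the incompatibilities may depend on the row. In this section we assume that each supply node occurs in at most $\Delta_j$ pairs of $F_j$, where $\Delta_j\ge1$. Ordinary arc capacities then enforce (1).

**Theorem 3.1** *Let $x$ be a plan with $x_{ij}\le1/(2\Delta_j)$ whenever $i$ occurs in a pair of $F_j$. Then $x$ is a convex combination of feasible integral plans.*

*In particular, suppose that there are $n$ unit supplies and that $2\Delta_jd_j\le n$ for all $j$. Then there is a random feasible integral plan that sends $i$ to $j$ with probability exactly $d_j/n$, for all $i$ and $j$. The optimum of TPESC is then at most $\frac1n\sum_{i,j}c_{ij}d_j$.*

**Proof.** The sum in (1) has at most $2\Delta_j$ terms, so $x$ is light and Theorem 2.1 applies. For the second statement, take $x_{ij}=d_j/n$. $\square$

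When all exclusionary sets and all demands are equal, the Hajnal–Szemerédi theorem [13] gives the second statement with only $\Delta+1$ demand nodes: one permutes the color classes at random. This symmetry is lost when the sets or the demands differ. For differing sets and $\Delta\ge2$, having $\Delta+1$ demand nodes does not even guarantee feasibility [3].

The next consequence concerns list coloring, where each color plays the role of a demand node.

**Theorem 3.2** *Let every vertex of a graph have a list of $k\ge1$ colors, where $k\ge|N(a)\cup N(b)|$ for every edge $ab$. This holds, for example, if $k$ is at least twice the maximum degree. Let $n_j$ be the number of lists that contain color $j$. Then there is a random proper coloring from the lists such that:*

*(a) each vertex receives each color of its list with probability exactly $1/k$;*

*(b) in every outcome, each color $j$ is used $\lfloor n_j/k\rfloor$ or $\lceil n_j/k\rceil$ times.*

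**Proof.** Make each vertex a unit supply node that sends $1/k$ to each color in its list. Give color $j$ the demand $\lceil n_j/k\rceil$, and take the edge set of the graph as its exclusionary set. Add one supply node, free of exclusions, that sends $\lceil n_j/k\rceil-n_j/k$ to color $j$. Its total supply is an integer.

The resulting plan is light, so Theorem 2.1 applies. In each rounded plan, the added node sends at most one unit to color $j$, and it sends nothing if $k$ divides $n_j$. $\square$

Colorings with property (b) are the *proportional colorings* of Kaul et al. [16]. For their existence, see Mudrock [18] and Grace and Mudrock [11]. The point of Theorem 3.2 is that (a) and (b) hold together.

The bound on $k$ cannot be lowered in general. Adapting a construction of Szabó and Tardos [20], Mudrock [18, Theorem 12] shows that $s+t-1$ disjoint copies of $K_{s,t}$ admit lists of size $s+t-1$ for which no proportional coloring exists.

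## 4 TPESC with an almost light plan

By Theorem 2.1, an instance that comes with a light plan is always feasible. We now show that any fixed relaxation of (1) makes feasibility hard to decide.

**Theorem 4.1** *Fix a rational $\varepsilon>0$. It is NP-complete to decide whether an instance of TPESC has a feasible plan, even if the input includes a plan that satisfies (1) with right-hand side $1+\varepsilon$. This holds with unit supplies, $|D|=2$ and a single nonempty exclusionary set.*

**Proof.** The problem is in NP: one guesses a set of arcs that respects the exclusions, and solves a transportation problem on it. For hardness, we pad the reduction that Goossens and Spieksma [10] use for a single exclusionary set.

**Independent Set**

Input: a graph $H=(W,F)$ and an integer $k$ with $1\le k\le|W|$.

Question: does $H$ have $k$ pairwise nonadjacent vertices?

Let $t=k+\lceil k/\varepsilon\rceil$. Form $H'$ by adding to $H$ a matching of $t$ edges on $2t$ new vertices. Each vertex of $H'$ becomes a unit supply node. Put $d_1=t+k$ and $d_2=|W|+t-k$. Let $F_1$ be the edge set of $H'$, and let $F_2=\emptyset$.

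Define $x_{i1}=0$ for $i\in W$, and $x_{i1}=(t+k)/(2t)\le 1$ for the new vertices. Put $x_{i2}=1-x_{i1}$. This is a plan. The left-hand side of (1) is $0$ for an edge of $H$, and $1+k/t\le1+\varepsilon$ for a new edge.

A feasible plan, integral or not, exists exactly when $H'$ has an independent set of size $t+k$. This happens exactly when $H$ has an independent set of size $k$. $\square$

The no-instances of this reduction also show, without any complexity assumption, that Theorem 2.1 is false for every constant larger than 1 in (1).
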